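# Exact Reachability and the Cost of Rupture for a Thin Film on a Flexible Topography

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which profiles a one-dimensional no-slip liquid film can be given by a square-integrable force acting on its flexible substrate. We use the model of Alrashidy, Kalogirou, Kalise and van der Zee, with a Lipschitz disjoining pressure and a film–wall coupling below the threshold at which the free energy loses coercivity. Consider the non-negative $H^1$ profiles $h$ of given mass with $\int h^{-1}dx<\infty$. Starting from any such profile, the profiles reached by weak solutions at any prescribed time are exactly those of this class. The class contains ruptured films, so a force of finite cost can rupture a film and can also heal it. Outside a discrete set of critical domain lengths, and for targets bounded in $H^1$, the minimal cost is asymptotic to an explicit multiple of $\int h^{-1}dx$ as this integral grows. For the same lengths, we deduce that optimal control towards a target with a dry patch leaves a residual film, whose thickness is asymptotic to an explicit constant times the cube root of the control penalty. The controls come from a forward–backward problem for the gradient flow of an indefinite energy.

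## 1. Introduction

Coating and microfluidic processes require liquid layers of prescribed shape [6], and one way to shape a layer is to deform the wall that carries it. Building on flexible-wall models such as [16], Alrashidy, Kalogirou, Kalise and van der Zee [1] coupled a lubrication equation to a forced wall and computed optimal forces. Their simulations drive films to wavy profiles, towards rupture, and from rupture back to a uniform layer. They leave the well-posedness of the model open. Their results also raise the question of which profiles can actually be produced, and at what cost.

The difficulty is that the mobility $h^3$ vanishes with the thickness $h$. For a rigid wall, Bernis and Friedman [3] constructed non-negative solutions using the entropy $\int h^{-1}dx$, and further entropies were used in [2, 4]. Two recent results show how strong the degeneracy is. Hilder and Jansen [10] gave a computer-assisted proof that positive solutions of $h_t+(h^3h_{xxx})_x=0$ never rupture. Knüpfer, Roodenburg and Velázquez [13] showed that the support of a no-slip film cannot change while its energy and entropy dissipations are finite.

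Optimal control of films has been analysed for weakly nonlinear models [21]. It has also been analysed for the degenerate equation with a source term, under a state constraint that excludes rupture [12]. Global controllability is known for some semilinear fourth-order equations [9, 15]. Reachable sets have been identified for the boundary-controlled heat equation (see, e.g., [11]), and small analytic targets are reachable for semilinear heat equations [14]. To our knowledge, the reachable set has not been determined for the degenerate model considered here.

**Novelty and contributions.** Under assumption (2.2) below, and for initial data of finite energy and entropy, we prove the following.

1. The model has a global weak solution for every square-integrable force. The solution is unique for as long as the film has been positive.
2. At any time $T>0$, the thickness profiles of weak solutions are exactly the non-negative $H^1$ functions with the initial mass and finite entropy. In particular, the wall can rupture a film in finite time, in contrast with [10]. A positive film can be steered to any positive target along a positive, and hence unique, solution.
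3. The minimal cost of a target is asymptotically at least an explicit constant times its entropy. This constant is sharp for non-critical lengths and targets bounded in $H^1$.
4. For non-critical lengths and a target with a dry patch, we find the leading-order optimal value and residual film in the thickness-tracking problem of [1], as the penalty tends to zero.

Section 2 presents the model and its weak form, and Section 3 states the results. Section 4 constructs the controls, Section 5 computes their cost, and Section 6 discusses what remains open. The approximation arguments are in the appendices.

## 2. The film–wall model

### 2.1. State equation

Let $\Omega=(0,L)$ and $Q=\Omega\times(0,T)$. The thickness $h$, the topography $s$ and the surface height $\mathcal H=h+s$ satisfy [1]

$$
\begin{aligned}
&h_t=\big(\tfrac13h^3\mu_x\big)_x,\qquad \mu=\phi'(h)-\frac{B_o}{C_a}\mathcal H-\frac1{C_a}\mathcal H_{xx},\\
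&s_t-c^2s_{xx}-\frac{\gamma}{C_a}(h_{xx}+B_oh)=f,
\end{aligned}\tag{2.1}
$$

with $h_x=\mu_x=s_x=0$ at $x=0,L$ and initial data $(h_0,s_0)$. The control is $f\in L^2(Q)$. We assume throughout that

$$
C_a,c>0,\qquad B_o\in\mathbb R,\qquad 0\le\gamma<c^2C_a,\qquad \phi'\text{ is Lipschitz on }\mathbb R.\tag{2.2}
$$

The condition on $\phi$ is the one imposed in [1], and it covers the regularised van der Waals potential used there. For $\gamma>0$, the condition $\gamma<c^2C_a$ says that the gradient part of the free energy of [1] is positive definite. We call $L$ *critical* if $B_o=(i\pi/L)^2$ for some integer $i\ge1$.

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $\|\cdot\|_Q$ for the space–time $L^2$ norm. The pairing of $(H^1)^*$ with $H^1$ is $\langle\cdot,\cdot\rangle$. For $i=2,3$, the space $H^i_N$ consists of the $v\in H^i(\Omega)$ with $v_x=0$ at $x=0,L$. Let $m>0$ be the mean of $h_0$, and set

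$$
a=3c^2C_a,\quad \kappa=3\gamma,\quad b=a-\kappa>0,\quad F=C_a\phi,\quad Av=-v_{xx}-B_o\Big(v-\frac1L\int_\Omega v\Big).
$$

In the time variable $t/(3C_a)$, system (2.1) becomes

$$
h_t=(h^3p_x)_x,\qquad p=F'(h)+A(h+s),\tag{2.3}
$$

$$
s_t-as_{xx}+\kappa Ah=u,\qquad u:=3C_af+\kappa B_om.\tag{2.4}
$$

Section 3 uses the original variables. All proofs use (2.3)–(2.4), with the rescaled horizon again called $T$. The original cost $\int\|f\|^2dt$ then equals

$$
\frac1{3C_a}\|u-\kappa B_om\|_Q^2.\tag{2.5}
$$

The operator $A$ is diagonal in the basis $e_i=\cos(i\pi x/L)$. Its kernel is spanned by the constants and, if $L$ is critical, by $\cos(\sqrt{B_o}\,x)$. We denote by $\Pi$ the orthogonal projection onto $\ker A$, and put $\Pi^\perp=1-\Pi$. For a diagonal operator with this kernel, the superscript $+$ denotes its inverse on the range of $\Pi^\perp$, extended by zero.

### 2.2. Weak form

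Let $\mathcal W=L^2(H^2_N)\cap H^1(L^2)$, which embeds in $C(H^1)$. The film energy and the entropy are

$$
E(h,s)=\int_\Omega F(h)\,dx+\tfrac12\langle Ah,h\rangle+\langle Ah,s\rangle,\qquad I(h)=\int_\Omega\frac{dx}{h}.
$$

**Definition 2.1.** A *trajectory* on $[t_0,t_1]$ is a pair $(h,s)$ with the following properties.

1. We have $s\in\mathcal W$ and $h\in L^\infty(H^1)\cap L^2(H^2_N)$, and $h$ is continuous and non-negative on $\overline\Omega\times[t_0,t_1]$.
2. With $p$ as in (2.3), the distribution $j=(h^{3/2}p)_x-(h^{3/2})_x\,p$ is square integrable in space and time. Moreover, $\langle h_t,v\rangle=-(h^{3/2}j,v_x)$ for all $v\in H^1$ and almost every $t$.
3. For every $t\in[t_0,t_1]$,
$$
E(h,s)(t)+\int_{t_0}^t\|j\|^2\le E(h,s)(t_0)+\int_{t_0}^t(Ah,s_t).\tag{2.6}
$$

A *weak solution* with force $f$ is a trajectory that satisfies (2.4).

Where $h>0$ we have $j=h^{3/2}p_x$. For a weak solution with $\gamma>0$, (2.6) is the energy-dissipation law of [1] written as an inequality. Trajectories conserve mass and can be concatenated. Every trajectory is a weak solution for the square-integrable force *defined* by (2.4), so constructing controls amounts to constructing trajectories.

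If properties 1 and 2 hold and $p\in L^2(H^1)$, then (2.6) holds with equality. Indeed, in that case $\mathcal H\in L^2(H^3_N)\cap H^1((H^1)^*)$, and the chain rule applies to each term of
$$E=\int_\Omega F(h)\,dx+\tfrac12\langle A\mathcal H,\mathcal H\rangle-\tfrac12\langle As,s\rangle.$$

### 2.3. Entropy identities and existence

Put
$$\Gamma(z)=(1+z)\log(1+1/z),\qquad \theta(z)=z^3\Gamma''(z)=\frac z{1+z}.$$
The following identities are of the type used in [2, 3, 4].

**Lemma 2.2.** *If $(h,s)$ has properties 1 and 2 of Definition 2.1, then for every $t$,*

$$
I(h(t))=I(h(t_0))+2\int_{t_0}^t(p,h_{xx}),\tag{2.7}
$$

$$
\int_\Omega\Gamma(h(t))=\int_\Omega\Gamma(h(t_0))+\int_{t_0}^t\big(p,(\theta(h)h_x)_x\big).\tag{2.8}
$$

*The time integrals are finite.*

*Proof.* Let $G$ be either $1/(2z)$ or $\Gamma$, and put $\theta_\varepsilon(z)=z^3G''(z+\varepsilon)$. For almost every $t$, the function $v=h^{3/2}G''(h+\varepsilon)h_x$ lies in $H^1_0$. Hence
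$$
\frac d{dt}\int_\Omega G(h+\varepsilon)=-(j,v)=\big(p,(h^{3/2}v)_x\big)=\big(p,\theta_\varepsilon(h)h_{xx}+\theta_\varepsilon'(h)h_x^2\big).
$$
We have $|\theta_\varepsilon|\le1$ and $z|\theta'_\varepsilon(z)|\le4$. Integrating $(h_x^3/(h+\varepsilon))_x$ over $\Omega$, applying the Cauchy–Schwarz inequality and letting $\varepsilon\to0$ gives
$$\int_{\{h>0\}}h_x^4h^{-2}\,dx\le9\|h_{xx}\|^2.$$
Also $h_x=h_{xx}=0$ almost everywhere on $\{h=0\}$. We integrate the identity in time and let $\varepsilon\to0$. Dominated convergence applies on the right, and monotone convergence applies on the left because $G$ is decreasing. ∎

By (2.7), trajectories preserve the class

$$
\mathcal X_m=\Big\{h\in H^1(\Omega):\ h\ge0,\ \ \frac1L\int_\Omega h\,dx=m,\ \ I(h)<\infty\Big\}.
$$

Its elements satisfy $I(h)\ge L/m$.

For a weak solution with $h_0\in\mathcal X_m$, we combine (2.7) with equation (2.4) tested by $-s_{xx}$. The second-order terms in the time derivative of $\frac a2I(h)+\frac12\|s_x\|^2$ are
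$$-a\|h_{xx}\|^2-(a+\kappa)(h_{xx},s_{xx})-a\|s_{xx}\|^2\le-\tfrac b2\big(\|h_{xx}\|^2+\|s_{xx}\|^2\big).$$
The other terms are at most $C(1+\|h\|+\|u\|)(\|h_{xx}\|+\|s_{xx}\|)$, where we use $(s,h_{xx})=(s_{xx},h)$. Thus

$$
\frac d{dt}\Big(\frac a2I(h)+\frac12\|s_x\|^2\Big)+\frac b4\big(\|h_{xx}\|^2+\|s_{xx}\|^2\big)\le C\big(1+\|h\|^2+\|u\|^2\big).\tag{2.9}
$$

We will control $\|h\|$ by the Gagliardo–Nirenberg inequalities

$$
\|h\|\le C\big(\|h\|_{L^1}+\|h\|_{L^1}^{2/3}\|h_x\|^{1/3}\big),\qquad
\|h\|\le C\big(\|h\|_{L^1}+\|h\|_{L^1}^{4/5}\|h_{xx}\|^{1/5}\big).\tag{2.10}
$$

**Proposition 2.3.** *For every $(h_0,s_0)\in\mathcal X_m\times H^1$ and $f\in L^2(Q)$ there is a weak solution on $[0,T]$. If one weak solution is positive on $\overline\Omega\times[0,t_*]$, then all weak solutions with the same data and force agree with it there.*

The proof is in Appendix B.

## 3. The control problem and main results

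In this section we assume (2.2) and fix $T>0$ and $(h_0,s_0)\in\mathcal X_m\times H^1(\Omega)$. All weak solutions start from these data. By *positive* we mean positive on the closed domain.

**Theorem 3.1 (Reachable set).** *For every $L>0$ the following hold.*

*(a) There are a force $f\in L^2(Q)$ and a corresponding weak solution with $h(T)=\bar h$ if and only if $\bar h\in\mathcal X_m$.*

*(b) Suppose that $h_0$ and $\bar h\in\mathcal X_m$ are positive, and let $\bar{\mathcal H}\in H^3_N$. Then there is an $f\in L^2(Q)$ whose weak solution is unique, is positive, and satisfies $h(T)=\bar h$ and $\mathcal H(T)=\bar{\mathcal H}$.*

For example, a profile of mean $m$ proportional to $|x-x_0|^\beta$, with $x_0\in\overline\Omega$ and $\beta>0$, is reachable exactly when $\frac12<\beta<1$. No Lipschitz profile with a zero is reachable. Since $h_0$ may have zeros, part (a) also describes the healing of a ruptured film.

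**Corollary 3.2 (Rupture).** *If $h_0$ is positive, there are $f\in L^2(Q)$ and $T_*\in(0,T]$ such that all weak solutions with force $f$ agree on $[0,T_*]$, are positive for $t<T_*$, and satisfy $\min h(T_*)=0$.*

Let $\mathcal C(\bar h)$ be the infimum of $\int_0^T\|f\|^2dt$ over all forces and weak solutions with $h(T)=\bar h$. Define

$$
\Theta=6c^2\,(c^2C_a-\gamma).
$$

**Theorem 3.3 (Minimal cost).** *There is a constant $C$ such that, for all $\bar h\in\mathcal X_m$,*
$$
\mathcal C(\bar h)\ge\Theta\,I(\bar h)-C\,I(\bar h)^{3/5}.
$$
*If $L$ is not critical, then for each $\rho>0$ there is a constant $C_\rho$ such that*
$$
\mathcal C(\bar h)\le\Theta\,I(\bar h)+C_\rho\,I(\bar h)^{3/5}
$$
*for all $\bar h\in\mathcal X_m$ with $\|\bar h\|_{H^1}\le\rho$.*

The constants $C$ and $C_\rho$ depend on the fixed data. The leading coefficient $\Theta$ does not depend on the time horizon, the initial state, gravity or the disjoining pressure.

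In the rupture scenarios of [1], one minimises

$$
\mathcal J_\alpha(h,s,f)=\frac12\|h(T)-\bar h\|^2+\frac\alpha2\int_0^T\|f\|^2dt
$$

over forces and weak solutions. A target with a dry patch cannot be reached, and the next theorem describes what is obtained instead.

**Theorem 3.4 (Residual film).** *Let $L$ be non-critical. Let $\bar h\in H^1$ be non-negative with mean $m$, and suppose that $D=\{\bar h=0\}$ has positive measure. Put*
$$
\omega=1-\frac{|D|}L,\qquad d_\alpha=\big(3\,\omega\,c^2(c^2C_a-\gamma)\,\alpha\big)^{1/3}.
$$
*Then, as $\alpha\to0$,*
$$
\inf\mathcal J_\alpha=\frac{3|D|}{2\omega}\,d_\alpha^2\,(1+o(1)).
$$
*Every family of weak solutions with $\mathcal J_\alpha(h_\alpha,s_\alpha,f_\alpha)\le(1+o(1))\inf\mathcal J_\alpha$ satisfies $h_\alpha(T)/d_\alpha\to1$ in $L^2(D)$.*

## 4. Construction of the controls

### 4.1. Non-rupture scenarios

We call $(h,s)\in\mathcal X_m\times H^1$ a *regular state* if $\min h>0$ and $\mathcal H\in H^3_N$. Its *size* is
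$$1+\|h\|_{H^1}+\|\mathcal H\|_{H^3}+1/\min h.$$

A trajectory with values in $\mathcal X_m$ is in a regular state at almost every time. Indeed, a Lipschitz function in $\mathcal X_m$ has no zeros. If $h(t),s(t)\in H^2_N$ and $j(t)\in L^2$, it follows that $p(t)\in H^1$, and hence that $\mathcal H(t)\in H^3_N$.

**Proposition 4.1.** *Any two regular states can be joined by a positive trajectory on $[0,\tau]$, for any $\tau>0$. If $L$ is not critical and both states have size at most $S$, one can arrange that $\|u\|_Q\le CS^q$. Here $q$ is an absolute constant, and $C$ is locally uniform in $\tau$.*

We prescribe the film and solve for the wall, as is done for steady flows in [18]. At a critical length, one pressure mode cannot be actuated. We recover it through the nonlinearity, in the spirit of the critical-length theory for the Korteweg–de Vries equation [17, 5]. The mechanism here is peristaltic pumping [19].

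*Proof.* **Step 1: recovering the wall.** Let $\mathcal Z$ be the space of functions
$$y\in L^2(H^3)\cap H^1(H^1_0)\cap H^2(H^{-1})\quad\text{with } y_{xx}=0\text{ at }x=0,L.$$
For $y\in\mathcal Z$ we have $h:=m+y_x\in\mathcal W$ and $y_t\in C(L^2)$. Suppose that $h$ is positive, and let $\tilde p$ be the function of zero mean with $\tilde p_x=y_th^{-3}$. Then $h_t=(h^3\tilde p_x)_x$ with zero boundary flux.

In one dimension, $L^1\subset H^{-1}$, and multiplication by an $H^1$ function is bounded on $H^{-1}$. Therefore

$$
(y_th^{-3})_t=y_{tt}h^{-3}-3y_th_th^{-4}\in L^2(H^{-1}).\tag{4.1}
$$

It follows that $g=\tilde p-F'(h)$ belongs to $L^\infty(H^1)\cap H^1(L^2)$.

If $L$ is critical, put $k=\sqrt{B_o}$ and assume in addition that $(g,\cos kx)=0$ for all $t$. Equivalently,

$$
\int_\Omega y_t\,h^{-3}\sin kx\,dx=-k\big(F'(h),\cos kx\big).\tag{4.2}
$$

Define $\mathcal H$ as $A^+g$ plus a $\ker A$-valued affine function of $t$, and put $s=\mathcal H-h$. Then $s\in\mathcal W$ and $p_x=\tilde p_x$, so $(h,s)$ is a trajectory.

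Let $(h_i,s_i)$, $i=0,1$, be the two given states, with pressures $p_i$. Put
$$y_i=\int_0^x(h_i-m)\in H^2\cap H^1_0,\qquad J_i=h_i^3\,\partial_xp_i\in L^2.$$
Suppose that $(y,y_t)$ equals $(y_0,J_0)$ at $t=0$ and $(y_1,J_1)$ at $t=\tau$. Then $h$ and $A\mathcal H$ have the required end values, and we choose the affine function so that $\Pi\mathcal H$ has them too. It remains to find such a $y$.

**Step 2: non-critical lengths.** Let $\Delta$ be the Dirichlet Laplacian, and put
$$z_0(t)=e^{t\Delta}\big(y_0+t(J_0-\Delta y_0)\big).$$
Then $z_0(0)=y_0$ and $\partial_tz_0(0)=J_0$. Expansion in sine series gives $\|z_0\|_{\mathcal Z}\le CS$. It also bounds $z_0(t)-y_0$ by $CSt^{1/2}$ in $H^1$ and by $CS$ in $H^2$. Hence
$$\|\partial_x(z_0(t)-y_0)\|_{L^\infty}\le CSt^{1/4}.$$
Define $z_1$ in the same way from $(y_1,-J_1)$.

Take $\varepsilon_0<\tau/2$ to be a small multiple of $S^{-8}$, so that $m+\partial_xz_i\ge1/(2S)$ for $t\le\varepsilon_0$. Let $0\le\zeta\le1$ be a smooth cutoff that equals one near $0$ and vanishes on $[1,\infty)$. Then
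$$
y^0(t)=\zeta\Big(\frac t{\varepsilon_0}\Big)z_0(t)+\zeta\Big(\frac{\tau-t}{\varepsilon_0}\Big)z_1(\tau-t)
$$
has the required end values, and $h^0=m+y^0_x\ge1/(2S)$. For non-critical $L$ we take $y=y^0$. Every norm in Step 1 is then bounded by a fixed power of $S$, and so is $\|u\|_Q$.

**Step 3: critical lengths.** The path $y^0$ satisfies (4.2) at $t=0$ and $t=\tau$, because $p_i-F'(h_i)$ lies in the range of $A$. We correct it at intermediate times.

Let $3h_*=\min h^0$. Fix a non-zero $\chi\in C_c^\infty(0,\pi/k)$ with $0\le\chi\le h_*$, and set
$$
y=y^0+\xi(t)\chi(x)+r(t)P(x,\vartheta(t)),\qquad P(x,\vartheta)=n^{-1}\chi(x)\sin(nx-\vartheta).
$$
Let $\xi_0=h_*/(2\|\chi'\|_{L^\infty})$. For $|\xi|\le\xi_0$, $0\le r\le1$ and large $n$, we have
$$h=h^0+\xi\chi'+r\chi\cos(nx-\vartheta)+O(1/n)\ge h_*.$$
Write $\mathcal L(v)=\int_\Omega vh^{-3}\sin kx\,dx$. Condition (4.2) becomes $c_1\xi'+rc_2\vartheta'=c_0$, where
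$$
c_0=-k(F'(h),\cos kx)-\mathcal L(y^0_t+r'P),\qquad c_1=\mathcal L(\chi),\qquad c_2=\mathcal L(\partial_\vartheta P).
$$

The coefficient $c_1$ is bounded below by a positive constant independent of $n$. For $r=1$, averaging over the fast oscillation gives
$$
nc_2\longrightarrow-\int_\Omega\chi\sin kx\;\frac1{2\pi}\int_0^{2\pi}\frac{\cos z\,dz}{(h^0+\xi\chi'+\chi\cos z)^3}\,dx>0.
$$
The inner integral is negative wherever $\chi>0$, as one sees by pairing $z$ with $z+\pi$. The convergence is uniform in $(t,\xi,\vartheta)$ because $h^0$ is uniformly continuous. Thus, for each large $n$, the coefficient $c_2$ is bounded away from zero when $r=1$.

For small $\varepsilon>0$, choose smooth functions of time as follows:

- $0\le r\le1$ vanishes near $0$ and $\tau$, equals one on $[\varepsilon,\tau-\varepsilon]$, and satisfies $\int|r'|=2$;
- $0\le\eta\le1$ is supported in $(\varepsilon,\tau-\varepsilon)$ and equals one on $[2\varepsilon,\tau-2\varepsilon]$;
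- $\psi\ge0$ is supported in $(\varepsilon,\tau-\varepsilon)$ and has integral one.

For $|\lambda|\le\xi_0/2$, solve
$$
\xi'=(1-\eta)\frac{c_0}{c_1}+\lambda\psi,\qquad \vartheta'=\frac{\eta c_0-\lambda\psi c_1}{c_2},\qquad\xi(0)=\vartheta(0)=0,
$$
with $\vartheta'=0$ outside $[\varepsilon,\tau-\varepsilon]$. The right-hand sides are continuous in $t$, Lipschitz in $(\xi,\vartheta)$ and periodic in $\vartheta$. Every solution satisfies (4.2).

We have $|c_0|\le C(1+|r'|/n)$, with $C$ independent of $n$ and $\varepsilon$. For small $\varepsilon$ and large $n$, therefore,
$$\Big|\xi(t)-\lambda\int_0^t\psi\Big|\le C(\varepsilon+1/n)<\xi_0/4.$$
So the solution exists on $[0,\tau]$, and the intermediate value theorem gives a $\lambda$ with $\xi(\tau)=0$.

At both end times we now have $\xi=r=r'=0$. Hence $c_0=0$ and $\xi'=0$ there, and $(y,y_t)$ has the required end values. Finally, $\xi,\vartheta\in C^1$ implies $h\in\mathcal W$. The calculation (4.1) then shows that $c_0,c_1,c_2\in H^1(0,\tau)$ along the solution. Thus $\xi,\vartheta\in H^2(0,\tau)$ and $y\in\mathcal Z$. ∎

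### 4.2. Rupture scenarios: a forward–backward system

The preceding construction divides by $h^3$ and gives no bound near rupture. We now prescribe the film only at the final time, and move the wall by a feedback that destabilises it. The aim is to make the film follow a thin-film equation approximately backwards in time, so that the entropy of the target controls the curvature at all earlier times. Reversing a relaxation path to obtain a cheap control is a familiar idea in large deviation theory [8]. Here it must be done through the wall alone, with a square-integrable wall velocity.

Put $\sigma=b/a$. Let $K$ be the constant of Appendix A, which bounds in particular the Lipschitz constant of $F'$. For $\Lambda\ge\Lambda_0:=\max(4K,1+|B_o|)$, define the commuting diagonal operators
$$
R=(-\sigma\partial_{xx}+\Lambda)\Pi^\perp,\qquad N=A+R.
$$
Both are non-negative with kernel $\ker A$, and $\|A^+N\|_{L^2\to L^2}\le C\Lambda$. We couple (2.3) on $[0,\tau]$ to

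$$
s_t=-\Lambda A^+Nw,\qquad w:=As+Nh,\qquad \Pi s=0,\tag{4.3}
$$

with the two-point conditions $w(0)=0$ and $h(\tau)=\bar h$.

This choice has two consequences. First, the pressure is

$$
p=F'(h)-Rh+w,\tag{4.4}
$$

so surface tension appears with the reversed sign, up to the defect $w$. Second, the system is a gradient flow of the indefinite energy

$$
E(h,s)+\tfrac12\langle A^2N^+s,s\rangle=\int_\Omega F(h)-\tfrac12\langle Rh,h\rangle+\tfrac12\langle w,N^+w\rangle.\tag{4.5}
$$

Indeed, (4.3) gives

$$
(Ah,s_t)+\frac d{dt}\,\tfrac12\langle A^2N^+s,s\rangle=(AN^+w,s_t)=-\Lambda\|w\|^2.\tag{4.6}
$$

The positive quadratic part of (4.5) is prescribed at $t=0$, and the negative quadratic part is prescribed at $t=\tau$. This is what allows us to bound the total dissipation.

**Proposition 4.2.** *Let $\bar h\in\mathcal X_m$, $\tau>0$ and $\Lambda\ge\Lambda_0$. There is a pair $(h,s)$ with properties 1 and 2 of Definition 2.1 on $[0,\tau]$ that satisfies (4.3) and $h(\tau)=\bar h$. It is a trajectory on $[t_0,\tau]$ for almost every $t_0$, and*

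$$
\|j\|_Q^2+\Lambda\|w\|_Q^2\le C\Lambda\big(1+\|\bar h\|_{H^1}^2\big),\tag{4.7}
$$

*where $C$ is independent of $\Lambda$ and $\bar h$.*

*Proof.* We use the regularisation of Appendix A, with parameters $\delta\in(0,1]$ and $M\ge1+\max\bar h$. It replaces $h^3$ by a bounded, uniformly positive mobility, $F$ by a bounded potential $F_M$, and the entropy by $\int G_\delta(h)$. Appendix C shows that the regularised two-point problem has a solution, which we denote for now by $(h,s)$.

The energy equality, together with (4.5), (4.6) and $w(0)=0$, gives

$$
\|j\|_Q^2+\Lambda\|w\|_Q^2+\tfrac12\langle Rh(0),h(0)\rangle\le\tfrac12\langle R\bar h,\bar h\rangle+\int_\Omega\big(F_M(h(0))-F(\bar h)\big).\tag{4.8}
$$

Since $\Lambda\ge K$, formula (4.4) gives

$$
(p,h_{xx})\ge\sigma\|h_{xx}\|^2-\big(\|w\|+C\Lambda\|\Pi h-m\|\big)\|h_{xx}\|.\tag{4.9}
$$

Integrating the entropy identity (A.2) from $t$ to $\tau$, we obtain

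$$
\int_\Omega G_\delta(h(t))+\frac\sigma2\int_t^\tau\|h_{xx}\|^2\le\int_\Omega\frac{(\bar h-1)^2}{2\bar h}+C\|w\|_Q^2+C\Lambda^2\|\Pi h-m\|_Q^2.\tag{4.10}
$$

We first keep $M$ fixed. Since $F_M$ is bounded, (4.8) bounds $j$ and $w$ uniformly in $\delta$. Hence $h_t$ is bounded in $L^2((H^1)^*)$, and $\Pi h$ is bounded because $h(\tau)$ is fixed. By (4.10) and (A.1), the negative part of $h$ satisfies $\sup_t\|h_-(t)\|=O(\delta)$.

For all sufficiently small $\delta$, conservation of mass now gives $\|h(t)\|_{L^1}\le mL+1$. Thus $\|\Pi h(t)\|\le C$, with $C$ independent of $M$, $\Lambda$ and $\bar h$. Since $\Lambda\ge4K$,
$$
\int_\Omega F_M(h(0))\le K\big(L+\|h(0)\|^2\big)\le C+\tfrac14\langle Rh(0),h(0)\rangle.
$$
Inserting this in (4.8) yields (4.7) and a bound for $h(0)$ in $H^1$. Next, (4.10) bounds $\sup_t\int G_\delta(h)$ and $\|h_{xx}\|_Q$. Finally, (4.3) and the formula $s=A^+(w-Nh)$ bound $s$ in $\mathcal W$.

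None of these bounds depends on $M$ or on the small parameter $\delta$. We fix $M$ large and let $\delta\to0$, using Lemma A.1. The linear relations (4.3), the final condition and the bound (4.7) pass to the limit. Identity (4.6) holds both for the approximations and for the limit. Together with the weak lower semicontinuity of $\int\|w\|^2$, it gives condition (A.3) for almost every $t_0$. ∎

### 4.3. Proofs of Theorem 3.1 and Corollary 3.2

Necessity in Theorem 3.1(a) follows from (2.7), conservation of mass and the weak continuity of $h$ in $H^1$.

Conversely, let $\bar h\in\mathcal X_m$. We concatenate three trajectories.

1. Follow a weak solution with $f=0$ from $(h_0,s_0)$ up to a time $t_1\in(0,T/3)$ at which its state is regular.
2. Apply Proposition 4.2 on $[2T/3,T]$. By (2.7), the resulting film takes values in $\mathcal X_m$. Choose $t_2\in(2T/3,T)$ such that its state at $t_2$ is regular and it is a trajectory on $[t_2,T]$.
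3. Join the two regular states on $[t_1,t_2]$ by Proposition 4.1.

Equation (2.4) then defines the required force, which proves (a).

For (b), take $t_1$ so small that the first piece is positive. Then join its end point directly to the regular state $(\bar h,\bar{\mathcal H}-\bar h)$ by Proposition 4.1. Uniqueness follows from Proposition 2.3.

For the corollary, apply (a) to a target in $\mathcal X_m$ that has a zero. Let $T_*$ be the first time at which the constructed film has a zero. Proposition 2.3 gives uniqueness for $t<T_*$, and continuity extends it to $t=T_*$. ∎

## 5. The cost of thinning

Since $\Theta=2ab/(3C_a)$, formula (2.5) reduces Theorem 3.3 to the same bounds for $\inf\|u\|_Q^2$, with $2ab$ in place of $\Theta$. The constant shift in (2.5) changes these bounds only by $O(I(\bar h)^{1/2})$.

### 5.1. Lower bound

Consider a weak solution with $h(T)=\bar h$, and put $U=1+\|u\|_Q$. By (2.9) and (2.10),

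$$
\|h_{xx}\|_Q+\|s_{xx}\|_Q\le CU,\qquad\|h\|_Q\le CU^{1/5}.\tag{5.1}
$$

Write $u=s_t-Z$, where
$$Z=as_{xx}-\kappa Ah=a\mathcal H_{xx}-bh_{xx}+\kappa B_o(h-m).$$
Expanding the square and using (2.6), we find
$$
\|u\|_Q^2\ge\|Z\|_Q^2+\Big[a\|s_x\|^2+2\kappa E(h,s)\Big]_0^T\ge\|Z\|_Q^2-C.
$$
The last step is immediate if $\kappa=0$. If $0<\kappa<a$, the form $a\|s_x\|^2+2\kappa(h_x,s_x)+\kappa\|h_x\|^2$ is positive definite. By (2.10), it absorbs the remaining terms at $t=T$, which are at most $C(1+\|h\|^2+\|h\|\|s_x\|)$ in absolute value.

On the other hand,
$$(p,h_{xx})=-(\mathcal H_{xx},h_{xx})+(F'(h),h_{xx})-B_o(h,\mathcal H_{xx}).$$
We apply the inequality $-4abXY\le(aY-bX)^2$ with $X=h_{xx}$ and $Y=\mathcal H_{xx}$. Together with (2.7) and (5.1), it gives
$$
2ab\,I(\bar h)\le\|a\mathcal H_{xx}-bh_{xx}\|_Q^2+CU^{6/5}\le\|u\|_Q^2+CU^{6/5}.
$$
Either $\|u\|_Q^2\ge2abI(\bar h)$, or $U\le CI(\bar h)^{1/2}$. In both cases $\|u\|_Q^2\ge2abI(\bar h)-CI(\bar h)^{3/5}$.

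Equality in the elementary inequality requires $\mathcal H_{xx}=-(b/a)h_{xx}$. This explains the choice $\sigma=b/a$ in Section 4.2.

### 5.2. Upper bound

Let $L$ be non-critical, so that $\Pi h=m$. Let $\|\bar h\|_{H^1}\le\rho$, and write $I=I(\bar h)$ and $\ell=\log(e+I)$. Constants may depend on $\rho$, but not otherwise on $\bar h$, and not on $\Lambda$.

We use the three pieces of Section 4.3. The first does not depend on $\bar h$. Below, $(h,s)$ is the pair given by Proposition 4.2, and all time integrals are over $[2T/3,T]$. By (4.7),
$$\|w\|_Q\le C,\qquad \|j\|_Q^2\le C\Lambda.$$

**Step 1: the film is nearly flat at some time.** Put
$$\mathcal Q=\int_\Omega\Big(\theta(h)h_{xx}^2+\tfrac13|\theta''(h)|h_x^4\Big)dx.$$
Since $\theta''<0$, integration by parts gives $(h_{xx},(\theta(h)h_x)_x)=\mathcal Q$. Since $\theta\le1$ and $2\theta'^2\le|\theta''|$, we also have $\|(\theta(h)h_x)_x\|^2\le3\mathcal Q$. Hence (4.4) implies
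$$
\begin{aligned}
\big(p,(\theta(h)h_x)_x\big)&\ge\sigma\mathcal Q+(\Lambda-K)\int_\Omega\theta(h)h_x^2-\|w\|\sqrt{3\mathcal Q}\\
&\ge\frac\Lambda2\int_\Omega\theta(h)h_x^2-C\|w\|^2.
\end{aligned}
$$
Now $0\le\Gamma(z)\le1+\log(1+1/z)$, so Jensen's inequality gives $\int\Gamma(\bar h)\le C\ell$. By (2.8),

$$
\iint\theta(h)h_x^2\,dx\,dt\le C\ell/\Lambda.\tag{5.2}
$$

Let $\Psi(z)=\int_m^z\sqrt\theta$. Since $h(t)$ takes the value $m$, we have
$$\|\Psi(h(t))\|_{L^\infty}^2\le L\int_\Omega\theta(h)h_x^2.$$
Choose $\Lambda=C_*\ell$, where $C_*\ge\Lambda_0$ is a large constant. The function $\Psi$ grows linearly, so (5.2) gives $\|h\|_Q\le C$.

By Chebyshev's inequality, we can choose the time $t_2$ of Section 4.3 so that, in addition,
$$\int_\Omega\theta(h)h_x^2\le C/C_*\quad\text{and}\quad\|j\|^2\le C\Lambda\qquad\text{at }t=t_2.$$
We fix $C_*$ so large that the first inequality forces $m/2\le h(t_2)\le2m$. Then $\|h(t_2)\|_{H^1}\le C$ and $\|p_x(t_2)\|\le C\ell^{1/2}$. Since $A\mathcal H=p-F'(h)$ and $\mathcal H$ has mean $m$, the state at $t_2$ has size at most $C\ell^{1/2}$. By Proposition 4.1, the joining piece costs at most $C\ell^q$.

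**Step 2: the cost of the final piece.** By (2.7) and (4.9),
$$\sigma\|h_{xx}\|_Q^2\le I/2+\|w\|_Q\|h_{xx}\|_Q,\qquad\text{so}\qquad\|h_{xx}\|_Q\le\Big(\frac I{2\sigma}\Big)^{1/2}+C.$$
Substituting $-s_{xx}=As+B_os$ and $As=w-Ah-Rh$ in (2.4) gives
$$
u=2b\,h_{xx}+s_t+aB_os+aw+(bB_o-a\Lambda)(h-m).
$$
By (4.3), $\|s_t\|_Q\le C\Lambda^2$ and $\|s\|_Q\le C\Lambda$. Since $b^2/\sigma=ab$, we conclude that
$$\|u\|_Q\le(2abI)^{1/2}+C\ell^2.$$

The three pieces together cost at most
$$2abI+CI^{1/2}\ell^2+C\ell^4+C\ell^q\le2abI+CI^{3/5}.$$
This completes the proof of Theorem 3.3. ∎

### 5.3. Proof of Theorem 3.4

Write $d=d_\alpha$, so that $\alpha\Theta/2=d^3/\omega$.

*Upper bound.* For $d<m$, let $h_d=\max(\bar h-\lambda_dd,\,d)$, where $\lambda_d>0$ is chosen so that $h_d$ has mean $m$. These profiles lie in $\mathcal X_m$ and are bounded in $H^1$. The function
$$\frac{h_d-\bar h}d=\max\Big(-\lambda_d,\,1-\frac{\bar h}d\Big)$$
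has integral zero and is at most one. Its values on the set $\{\bar h\ge m\}$, which has positive measure, show that $\lambda_d$ stays bounded as $d\to0$. Dominated convergence then gives
$$
\lambda_d\to\frac{|D|}{L-|D|},\qquad\frac{\|h_d-\bar h\|^2}{d^2}\to\frac{|D|}\omega,\qquad d\,I(h_d)\to|D|.
$$
Applying Theorem 3.3 to $h_d$, we obtain $\inf\mathcal J_\alpha\le\frac{3|D|}{2\omega}d^2(1+o(1))$.

*Lower bound.* For any weak solution, let $z>0$ be the mean of $h(T)$ over $D$. Conservation of mass and the Cauchy–Schwarz inequality give
$$
\|h(T)-\bar h\|^2\ge\|h(T)-z\|^2_{L^2(D)}+\frac{|D|}\omega z^2,\qquad I(h(T))\ge\frac{|D|}z.
$$
By Theorem 3.3, $\int\|f\|^2dt\ge(1-\varepsilon)\Theta I(h(T))-C_\varepsilon$ for every $\varepsilon\in(0,1)$. Therefore
$$
\mathcal J_\alpha\ge\frac12\|h(T)-z\|_{L^2(D)}^2+(1-\varepsilon)\frac{|D|d^2}\omega\Big(\frac{z^2}{2d^2}+\frac dz\Big)-C_\varepsilon\alpha.
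$$
The last bracket has minimum $3/2$, attained only at $z=d$, and $\alpha=o(d^2)$. This proves the formula for the infimum. For a nearly optimal family, it also forces $z/d\to1$ and $\|h_\alpha(T)-z\|_{L^2(D)}=o(d)$. ∎

## 6. Discussion

The entropy of Bernis and Friedman is usually a tool for a priori estimates. For a film driven through its substrate, it is also the only obstruction to reachability among non-negative $H^1$ profiles of the correct mass. At non-critical lengths, it gives the leading-order cost of thin targets of bounded energy. The wall can open and close cusp-shaped ruptures, but it cannot create a dry patch, which is consistent with the pinning theorem of [13].

Two questions remain open. The first concerns uniqueness. Theorem 3.1(a) and the upper bounds in Theorems 3.3 and 3.4 are statements about weak solutions, as is the optimisation problem in [1]. The films we construct there are positive at almost every time, but we have not excluded touchdown before the final time, and we have not proved uniqueness after touchdown. Theorem 3.1(b) and Corollary 3.2 do not depend on this issue.

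The second concerns critical lengths, such as the case $L=3\pi$, $B_o=1$ used in several examples of [1]. For these lengths we have proved the description of the reachable set and the lower bound on the cost, but not the matching upper bound.

## Appendix A. Regularisation and compactness

We adapt the approximation methods of [3, 7]. Fix $\chi_0\in C_c^\infty(\mathbb R)$ with $\chi_0=1$ on $[-1,1]$. For $0<\delta\le1\le M$, put
$$
\nu_\delta(z)=\delta+\min(z_+,M)^{3/2},\qquad F_M(z)=\chi_0(z/M)F(z).
$$
The functions $F_M$ and $F_M'$ are bounded. There is a constant $K$, independent of $M$, such that $F'$ and $F_M'$ are $K$-Lipschitz and $|F_M(z)|\le K(1+z^2)$.

Define $G_\delta\ge0$ by $G_\delta''=\nu_\delta^{-2}$ and $G_\delta(1)=G_\delta'(1)=0$. Then

$$
G_\delta(z)\le\frac{(z-1)^2}{2z}\quad(0<z\le M),\qquad G_\delta(z)\ge\frac{z^2}{2\delta^2}\quad(z\le0).\tag{A.1}
$$

A *regularised trajectory* is a pair with $s\in\mathcal W$ and $h\in C(H^1)\cap L^2(H^2_N)$ of mean $m$, such that
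$$p=F_M'(h)+A(h+s)\in L^2(H^1),\qquad\langle h_t,v\rangle=-(\nu_\delta(h)^2p_x,v_x)\quad(v\in H^1).$$
We set $j=\nu_\delta(h)p_x$. As in Section 2.2, (2.6) holds with equality, with $F_M$ in place of $F$. Testing with $G'_\delta(h)$ gives

$$
\frac d{dt}\int_\Omega G_\delta(h)=(p,h_{xx}).\tag{A.2}
$$

**Lemma A.1.** *For each $C_0$ there is an $M_0$ with the following property. Let $M\ge M_0$, and let $(h_\delta,s_\delta)$, $\delta\to0$, be regularised trajectories on $[0,\tau]$ with*
$$
\|h_\delta(0)\|_{H^1}+\|s_\delta\|_{\mathcal W}+\|\partial_{xx}h_\delta\|_Q+\sup_t\int_\Omega G_\delta(h_\delta)\le C_0.
$$
*Then a subsequence converges to a pair $(h,s)$ with properties 1 and 2 of Definition 2.1, in the following sense:*

- *$h_\delta\to h$ uniformly, and weakly in $L^2(H^2)$;*
- *$s_\delta\rightharpoonup s$ in $\mathcal W$, and $j_\delta\rightharpoonup j$ in $L^2$;*
- *$(h_\delta,s_\delta)(t)\to(h,s)(t)$ in $H^1\times H^1$ for almost every $t$.*

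*Suppose that the last convergence holds at $t_0$, and that for almost every $t>t_0$,*

$$
\limsup_{\delta\to0}\int_{t_0}^t(Ah_\delta,\partial_ts_\delta)\le\int_{t_0}^t(Ah,s_t).\tag{A.3}
$$

*Then $(h,s)$ is a trajectory on $[t_0,\tau]$.*

*Proof.* By (A.1), $\|(h_\delta)_-\|^2\le2C_0\delta^2$, so $\|h_\delta\|_{L^1}$ is bounded. The energy equality and (2.10) then bound $h_\delta$ in $L^\infty(H^1)$ and $j_\delta$ in $L^2$, independently of $M$ and $\delta$. We choose $M_0$ larger than the resulting bound for $|h_\delta|$, so that both truncations are inactive.

The derivative $\partial_th_\delta$ is bounded in $L^2((H^1)^*)$. The Aubin–Lions–Simon lemma [20] gives uniform convergence of $h_\delta$, and strong convergence of $h_\delta$ and $s_\delta$ in $L^2(H^1)$, along a subsequence. The limit $h$ is non-negative.

Moreover, $p_\delta\rightharpoonup p$ in $L^2$, and $\nu_\delta(h_\delta)\to h^{3/2}$ both uniformly and in $L^2(H^1)$. We can therefore pass to the limit in
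$$j_\delta=(\nu_\delta(h_\delta)p_\delta)_x-(\nu_\delta(h_\delta))_x\,p_\delta$$
and in the film equation. This proves properties 1 and 2.

Under (A.3), the energy equality gives (2.6) for almost every $t$. The map $t\mapsto E(h,s)(t)$ is lower semicontinuous, because $h$ is weakly and $s$ is strongly continuous in $H^1$. Hence (2.6) holds for every $t$. ∎

In the next two appendices, $V_n=\operatorname{span}\{e_1,\dots,e_n\}$, and $P_n$ is the orthogonal projection onto $V_n$.

## Appendix B. Proof of Proposition 2.3

**Existence.** Fix $\delta$ and $M\ge1+\max h_0$. Consider the Galerkin approximation of the regularised system, with $h\in m+V_n$, $s\in\mathbb R+V_n$ and $p=P_nF_M'(h)+A\mathcal H$. Testing the film equation with $-\mathcal H_{xx}$ gives
$$
\frac d{dt}\|\mathcal H_x\|^2+\delta^2\|\mathcal H_{xxx}\|^2\le C\big(\|\mathcal H_x\|^2+\|s_x\|^2\big)+2\|s_t\|\|\mathcal H_{xx}\|.
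$$
The wall equation can be written as

$$
s_t-bs_{xx}=u+\kappa\mathcal H_{xx}+\kappa B_o(h-m).\tag{B.1}
$$

Squaring its Galerkin version gives
$$
b\frac d{dt}\|s_x\|^2+\|s_t\|^2+b^2\|s_{xx}\|^2\le C\big(\|u\|^2+\|\mathcal H_{xx}\|^2+\|h_x\|^2\big).
$$
We add these inequalities, use $\|\mathcal H_{xx}\|^2\le\|\mathcal H_x\|\|\mathcal H_{xxx}\|$, and apply Gronwall's lemma. This gives bounds, uniform in $n$, for

$$
s\in\mathcal W,\qquad\mathcal H\in L^2(H^3_N)\cap H^1((H^1)^*)\subset C(H^1),\qquad p_x\in L^2(Q).\tag{B.2}
$$

By [20], a subsequence of the thicknesses converges uniformly. The limit is a regularised trajectory that satisfies (2.4).

By (A.2), estimate (2.9) holds for this trajectory with $\int G_\delta(h)$ in place of $I(h)/2$. Its constant does not depend on $\delta$ or $M$. By (2.10), (A.1) and conservation of mass,
$$\|h\|^2\le\varepsilon\|h_{xx}\|^2+C_\varepsilon\Big(1+\int_\Omega G_\delta(h)\Big).$$
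Gronwall's lemma and (2.4) now give the bounds required in Lemma A.1, independently of $\delta$ and $M$.

It remains to check (A.3) with $t_0=0$. If $\kappa=0$, then $s_\delta$ does not depend on $\delta$, and (A.3) follows from weak convergence. If $\kappa>0$, it follows by weak lower semicontinuity from
$$\kappa(Ah,s_t)=(u,s_t)-\|s_t\|^2-\frac a2\frac d{dt}\|s_x\|^2.$$

**Uniqueness.** By continuity, it suffices to compare two solutions on an interval where both are positive. There $p_1,p_2\in L^2(H^1)$. Denote differences by hats, and put $Y=\|\hat{\mathcal H}\|^2+\|\hat s\|^2$. We have $\|\hat p+\hat{\mathcal H}_{xx}\|\le CY^{1/2}$, and
$$
\langle\hat h_t,\hat{\mathcal H}\rangle=\big(\hat p,(h_1^3\hat{\mathcal H}_x)_x\big)-\big((h_1^3-h_2^3)\partial_xp_2,\hat{\mathcal H}_x\big).
$$
We use $h_i\in L^\infty(H^1)$ and $\|\hat{\mathcal H}_x\|_{L^\infty}\le\varepsilon\|\hat{\mathcal H}_{xx}\|+C_\varepsilon\|\hat{\mathcal H}\|$ to obtain
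$$
\langle\hat h_t,\hat{\mathcal H}\rangle\le-\tfrac12(\min h_1)^3\|\hat{\mathcal H}_{xx}\|^2+C\big(1+\|\partial_xp_2\|^2\big)Y.
$$
From (B.1),
$$(\hat s_t,\hat{\mathcal H}+\hat s)\le CY^{1/2}\|\hat{\mathcal H}_{xx}\|+CY.$$
Adding these inequalities gives $Y'\le C(1+\|\partial_xp_2\|^2)Y$. Hence $Y=0$. ∎

## Appendix C. The regularised forward–backward problem

Fix $\delta$, $M$ and $\Lambda$. Given $\tilde h\in C([0,\tau];m+V_n)$, we seek $h\in m+V_n$ and $s\in\Pi^\perp V_n$ that satisfy (4.3) and
$$
\begin{gathered}
(h_t,v)=-(\nu_\delta(\tilde h)^2p_x,v_x)\quad(v\in V_n),\qquad p=P_nF_M'(\tilde h)+A\mathcal H,\\
w(0)=0,\qquad h(\tau)=m+P_n\bar h.
\end{gathered}
$$
This is a linear system of ordinary differential equations, with as many boundary conditions as unknowns. Applying (4.5) and (4.6) to the quadratic part of the energy gives

$$
\int_0^\tau\big(\nu_\delta(\tilde h)^2p_x,(A\mathcal H)_x\big)\,dt+\Lambda\|w\|_Q^2\le\tfrac12\langle Rh(\tau),h(\tau)\rangle.\tag{C.1}
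$$

For the homogeneous problem we have $p=A\mathcal H$ and $h(\tau)=0$, so (C.1) gives $p_x=w=0$. Then $h_t=0$, so $h=0$ and $s=A^+(w-Nh)=0$. The linear problem is therefore uniquely solvable, and its solution depends continuously on $\tilde h$.

The function $P_nF_M'(\tilde h)$ is bounded in $V_n$ independently of $\tilde h$. Hence (C.1) bounds $p_x$ in $L^2(Q)$, and so bounds $h-m$ in $H^1(0,\tau;V_n)$, independently of $\tilde h$. Schauder's theorem gives a fixed point $\tilde h=h$.

At the fixed point, (4.8) holds with $m+P_n\bar h$ in place of $\bar h$ and $F_M$ in place of $F$. Its right-hand side is bounded uniformly in $n$. We obtain in turn the following bounds, all uniform in $n$:

1. $p$ in $L^2(H^1)$ and $w$ in $L^2(Q)$;
2. $h_t$ in $L^2((H^1)^*)$, and hence $\Pi h$ uniformly in time;
3. $Rh=P_nF_M'(h)-p+w$ in $L^2(Q)$, and hence $h$ in $L^2(H^2_N)$;
4. $s=A^+(w-Nh)$ in $\mathcal W$, using (4.3) for $s_t$;
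5. $A\mathcal H=p-P_nF_M'(h)$ in $L^2(H^1)$.

These imply the bounds (B.2). As in Appendix B, a subsequence converges to a regularised trajectory, and (4.3) passes to the limit. The values at $t=0$ and $t=\tau$ converge weakly in $H^1\times H^1$. Thus $w(0)=0$ in $(H^1)^*$ and $h(\tau)=\bar h$. ∎
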